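# A Note on the Limits of Higher-Order Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

This note determines how far the drift term of double/debiased machine learning (DML) can be reduced when the target is an integral of a product of Hölder nuisances. We find the exact rate of U-statistic corrections of arbitrarily high order, for every pattern of shared variables and every smoothness vector. We also find the minimax exponent when the pattern is acyclic or no variable enters more than two nuisances. The two exponents can differ, so higher-order debiasing is not minimax in general. Under the noisy XOR conjecture, there are identifiable causal effects for which no polynomial-time estimator closes the gap.

## 1. Introduction

Jung (2023) bounds the error of a cross-fit estimator, including the DML estimator of Chernozhukov et al. (2018), by a root-$n$ term plus a *drift term*. The size of the drift is left open. The examples in that note, like many identified causal effects, are integrals of products of several nuisances.

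When the drift dominates, the standard remedy is to subtract U-statistics of higher order. For a product of two nuisances this attains the minimax rate. We ask what it attains for a general product, whether another estimator does better, and whether a fast one does.

For an illustration, take four $s$-smooth nuisances, each pair of which shares its own block of $d>4s$ variables. The best rate for debiasing of any fixed order is $n^{-8s/(4s+3d)}$. The minimax rate is the faster $n^{-3s/(2s+d)}$, up to logarithms. Improving the first exponent in polynomial time would refute the noisy 3-XOR conjecture.

### 1.1. Related Works

The classical rate for an integral functional of one function is $n^{-1/2}+n^{-4s/(4s+d)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Robins et al. (2008, 2009) developed higher-order influence functions and lower bounds for causal functionals. Later corrections include Liu et al. (2017), Newey and Robins (2018), and Chernozhukov and Shi (2026). Balakrishnan et al. (2023) proved that first-order debiasing is optimal for several functionals when no smoothness is available. The classical Hölder lower bounds come from perturbing two factors. We allow any number of nuisances, on different sets of variables and with different smoothness, and interactions of every order then matter.

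Several tools are borrowed:

- Cut norms and their counting argument come from Frieze and Kannan (1999) and Kohayakawa et al. (2010).
- The comparison with an erasure channel is the information-percolation method (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).
- The determinant argument in Lemma A.2 is familiar from linear bandits (Abbasi-Yadkori et al., 2011).
- Lower bounds for low-degree estimators were studied by Schramm and Wein (2022). Barak and Moitra (2016) connected tensor estimation to random XOR.

## 2. Problem Setup

### 2.1. Notations

We observe i.i.d. samples $\mathcal D=\{V_{(i)}\}_{i=1}^n$ from $P$, and $\mathbb E_{\mathcal D}$ is the sample average. Cubes and finite sets carry the uniform probability measure. We write $\|\cdot\|$ for the $L_2$ or operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\preceq$ for the positive semidefinite order. The symbol $\lesssim$ hides a constant depending only on the model, and $\lessapprox$ also hides a fixed power of $\log n$.

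### 2.2. Setup

Fix nonempty sets of coordinates $A_1,\dots,A_m$ and exponents $s_1,\dots,s_m>0$. Let $d_{uv}:=|A_u\cap A_v|$.

**Assumption 1 (Sum–Product Functional).** *For nuisances $\eta_v:[0,1]^{A_v}\to\mathbb R$, the target is*
$$\psi:=\int\prod_{v=1}^m\eta_v(x_{A_v})\,dx. \tag{1}$$

**Assumption 2 (Sampling and Smoothness).** *An observation is $V=(Z_v,Y_v)_{v\le m}$, where $\mathbb E_P[Y_vh(Z_v)]=\int\eta_vh$ for all bounded $h$. A known constant $C_0\ge1$ bounds $|Y_v|$, the density of $Z_v$, and the $s_v$-Hölder norm of $\eta_v$.*

This covers densities ($Y_v=1$) and regressions with a known design. Let $\mathcal P$ be the resulting model, and put
$$R(\hat\psi):=\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\psi-\psi)^2\}^{1/2},\qquad R_n:=\inf_{\hat\psi}R(\hat\psi).$$

The pattern $(A_v)$ is a *network* if each coordinate lies in at most two sets. It is *acyclic* if every nonempty $W\subseteq[m]$ carries a tree in which the nuisances using any one coordinate form a connected subtree. Nested sets and chains are acyclic.

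**Definition 1 (Order-$D$ Estimator).** *An estimator has order $D$ if it is a sum of bounded functions, each depending on at most $D$ observations.*

For a fixed pilot estimate of the nuisances, a cross-fit estimator has order 1. Adding U-statistics of degree at most $D$, with kernels determined by the pilot, gives order $D$.

**Definition 2 (Exponents).** *For $W\subseteq[m]$, let $s(W):=\sum_{v\in W}s_v$ and $e(W):=\sum_{v\in W}|A_v|-|\bigcup_{v\in W}A_v|$. Define*
$$r_{\rm deb}:=\min_{W\ne\emptyset}\frac{|W|\,s(W)}{2s(W)+e(W)},\qquad r_{\rm star}:=\min_{W,\ c\in W}\frac{|W|\,s(W)}{2s(W)+\sum_{v\in W\setminus c}d_{cv}}. \tag{2}$$
*Let $r_{\rm tri}$ be the minimum of $\sum_{v\in W}s_vy_v$ over three-element sets $W$ and $y\in[0,\infty)^W$ satisfying*
$$4s_vy_v+\sum_{u\in W\setminus v}d_{uv}\min(y_u,y_v)\ge2\quad\text{for every }v\in W. \tag{3}$$
*If $m<3$, set $r_{\rm tri}=\infty$.*

Singletons show that $r_{\rm deb},r_{\rm star}\le1/2$.

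**Example 1. Covariate Adjustment.** Let $\eta_1$ be the outcome regression in a designed trial and $\eta_2$ the covariate density of a target population. The transported effect is $\int\eta_1\eta_2$.

**Example 2. g-formula.** Suppose the covariates form a Markov chain under a treatment plan, and each stage is studied in an experiment with uniformly randomized input. The g-formula integrates the initial density, the transition densities and the final regression. Its pattern is a chain.

**Example 3. Spillovers with Hidden Confounding.** Let $Z$ be uniform covariates, and let $U_1,\dots,U_m$ be hidden variables independent of each other and of $Z$. The treatment $X_v$ is a fair bit determined by $U_v$. The outcome $O_v\in[-1,1]$ is a function of $U_v$, $Z_{A_v}$ and the other treatments $X_{-v}$. Since $X_{-v}$ is independent of $(U_v,Z)$,
$$\mathbb E\Big[\prod_vO_v\,\Big|\,do(X=0)\Big]=\int\prod_v\mathbb E[O_v\mid X_{-v}=0,\ Z_{A_v}=x_{A_v}]\,dx.$$
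For Hölder regressions, Assumption 2 holds with $Y_v=2^{m-1}O_v\mathbb 1\{X_{-v}=0\}$.

Our upper bounds apply to all three examples. Our lower bounds use independent pairs with uniform $Z_v$ and $Y_v=\pm1$, and they transfer to Example 3. To see this, draw $X$, and set $(Z_{A_v},O_v)=(Z_v,Y_v)$ if $v$ is the only treated unit. Fill everything else with uniform coordinates and fair signs. The result is an observation from Example 3 with effect $2^{-m}\psi$.

## 3. Finite Sample Learning Guarantees

We begin with what debiasing achieves.

**Theorem 1 (Exact Rate of Higher-Order Debiasing).** *Under Assumptions (1,2), the following hold for every pattern.*

1. *There is an estimator of order $m$, computable in polynomial time, with $R(\hat\psi)\lesssim n^{-r_{\rm deb}}$.*
2. *Every estimator of order $D\ge1$ has $R(\hat\psi)\gtrsim D^{-m}n^{-r_{\rm deb}}$. For a suitable fixed pilot $\bar\eta$, this remains true when $\mathcal P$ is restricted by*
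$$\|\eta_v-\bar\eta_v\|_\infty\le n^{-s_v/(2s_v+|A_v|)}\quad\text{for all }v. \tag{4}$$

Condition (4) says that the pilot is as accurate as a minimax learner. If this is all that is known about the pilot, no correction of order $n^{o(1)}$ improves on the exponent $r_{\rm deb}$.

We next remove the restriction on the estimator.

**Theorem 2 (Minimax Rate).** *Under Assumptions (1,2), the following hold.*

1. *For every pattern, $R_n\gtrsim n^{-r_{\rm star}}$.*
2. *For every acyclic pattern, $r_{\rm star}=r_{\rm deb}$ and $R_n\asymp n^{-r_{\rm deb}}$.*
3. *For every network, with $r_{\rm opt}:=\min(r_{\rm star},r_{\rm tri})$,*
$$n^{-r_{\rm opt}}\lesssim R_n\lessapprox n^{-r_{\rm opt}}. \tag{5}$$

Thus debiasing has the optimal exponent on a network exactly when $r_{\rm deb}=r_{\rm opt}$.

The theorems also locate the root-$n$ regime. For any pattern, $R_n\lesssim n^{-1/2}$ if and only if $s_u+s_v\ge d_{uv}/2$ for all $u\ne v$. Necessity follows from two-element stars. For sufficiency, $e(W)\le\sum_{\{u,v\}\subseteq W}d_{uv}\le2(|W|-1)s(W)$ gives $r_{\rm deb}=1/2$.

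Outside that regime, interactions of bounded order do not determine the minimax rate. Let an $s$-smooth nuisance share a separate block of $d>2s$ coordinates with each of the others. As their smoothness tends to zero, the star with $p$ leaves has exponent tending to $(p+1)s/(2s+pd)$, which decreases strictly in $p$. For sufficiently rough leaves, the hardest perturbation therefore involves all $m$ nuisances.

The estimator behind (5) learns its pilots and kernels by exhaustive search. The last theorem shows that this can be unavoidable. In noisy $p$-XOR, there is a uniform secret $\sigma\in\{\pm1\}^k$. Each of $N$ independent equations consists of a uniform $p$-subset $S\subseteq[k]$ and a sign with mean $\delta\prod_{i\in S}\sigma_i$. Under the null, the signs are fair.

**Assumption 3 (Noisy XOR Conjecture;** Bresler and Harbuzova, 2026, Believed Hardness 2.1**).** *Fix $p\ge3$. Let $N$ and $\delta$ be fixed powers of $k$, with $k^{p/2}\le N\le k^p$ and $N\delta^2=k^{p/2-\gamma}$ for some $\gamma>0$. No randomized polynomial-time test distinguishes the two cases with vanishing error.*

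**Theorem 3 (Statistical–Computational Gap).** *Take a simple graph on $[m]$ with no isolated vertex and with clique number $\omega\ge4$. Give each edge its own $d$ coordinates, let $A_v$ collect the edges at $v$, and let every $s_v=s<d/4$. Then*
$$r_{\rm deb}=\frac{2\omega s}{4s+(\omega-1)d}<\frac{3s}{2s+d}=r_{\rm opt}. \tag{6}$$
*Under Assumption 3, no polynomial-time estimator has $R(\hat\psi)=O(n^{-r_{\rm deb}-\epsilon})$ for any $\epsilon>0$.*

Running times count real arithmetic and uniform draws at unit cost. Only the last sentence of Theorem 3 is conditional. Together with Theorem 1, it identifies the optimal polynomial-time exponent for these functionals.

## 4. Conclusion

Higher-order debiasing has an explicit exact rate for every sum–product functional. It is minimax on acyclic patterns, and it can be polynomially suboptimal on others. On the graphs of Theorem 3, its loss is a price of fast computation, if the noisy XOR conjecture holds.

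The analysis takes the smoothness and the regression designs as known. It leaves open the logarithm in (5), and the minimax exponent below the root-$n$ regime for patterns that are neither acyclic nor networks.

# Supplement of A Note on the Limits of Higher-Order Debiased Machine Learning

## A. Proof

Two constructions are used throughout.

**Wavelet expansion.** Let $\phi_\alpha$ range over the finitely many tensor-product multiwavelets of Alpert (1993), with more than $\max_vs_v$ vanishing moments, extended periodically. At level $0$, include the polynomial scaling functions. Put $\phi_{j,\alpha}=\phi_\alpha(2^j\cdot)$, and let $\mathsf A_j$ average over dyadic cubes of side $2^{-j}$.

The maps $f\mapsto\phi_{j,\alpha}\mathsf A_j[\phi_{j,\alpha}f]$ are mutually orthogonal projections that sum to the identity. By Taylor's theorem, $F_v:=\mathsf A_{j_v}[\phi_{j_v,\alpha_v}\eta_v]$ satisfies $|F_v|\lesssim2^{-s_vj_v}$. Hence
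$$\psi=\sum_{j,\alpha}T_{j,\alpha},\qquad T_{j,\alpha}:=\int\prod_v\phi_{j_v,\alpha_v}F_v. \tag{A.1}$$

**Hard instances.** Take $W\subseteq[m]$, a graph on $W$, and levels $j_v$. For each edge $uv$, let $\sigma_{uv}$ assign independent fair signs to the dyadic cubes of level $\min(j_u,j_v)$ in the coordinates $A_u\cap A_v$. The number of these cubes is
$$k_{uv}:=2^{d_{uv}\min(j_u,j_v)}.$$
Fix a smooth 1-periodic $\chi:\mathbb R\to[0,1]$ that vanishes near the integers and equals 1 on a fraction at least $1-1/(2m)$ of each period. Put $\chi_v=\prod_{i\in A_v}\chi(2^{j_v}x_i)$ and $a_v=c_02^{-s_vj_v}$. Define
$$\eta_v=a_v\chi_v\prod_{u\sim v}\sigma_{uv}\quad(v\in W),\qquad\eta_v=1\quad(v\notin W). \tag{A.2}$$
Let the pairs $(Z_v,Y_v)$ be independent, with $Z_v$ uniform and $Y_v=\pm1$ of conditional mean $\eta_v(Z_v)$. For a small constant $c_0\le1$, this law lies in $\mathcal P$. Each sign occurs twice in (1), so $\psi$ equals the nonrandom number
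$$\Delta:=\prod_Wa_v\int\prod_W\chi_v\asymp\prod_Wa_v.$$

### A.1. Proof of Theorem 1

Write $r=r_{\rm deb}$, $B_W=\sum_{v\in W}s_vj_v$, and $E_W=\int_0^\infty e(\{v\in W:j_v>t\})\,dt$.

**Lemma A.1.** *Let $\xi_v$, $v\in W$, be independent and centered, with covariance operators $\preceq c_vI$. Every multilinear form $\mathcal M$ satisfies $\mathbb E\mathcal M(\xi)^2\le\|\mathcal M\|_{\rm HS}^2\prod_Wc_v$. On step functions of levels $j_v$, the form $\int h\prod_W\xi_v$ has $\|\mathcal M\|_{\rm HS}^2\le\|h\|_\infty^22^{E_W}$.*

*Proof.* The covariance of $\bigotimes\xi_v$ is the tensor product of the covariances, which gives the first claim. The kernel of the stated form is bounded by $\|h\|_\infty2^{E_W}$. It is supported on the tuples of cubes that are compatible with a common point $x$, and these make up a fraction $2^{-E_W}$ of all tuples. □

**Upper bound.** Split $\mathcal D$ into folds $\mathcal D_1,\dots,\mathcal D_m$ of size $\asymp n$. On each cube $Q$ of level $j_v$, set
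$$\hat F_v=|Q|^{-1}\mathbb E_{\mathcal D_v}[Y_v\phi_{j_v,\alpha_v}(Z_v)\mathbb 1_Q(Z_v)].$$
Then $\xi_v=\hat F_v-F_v$ is centered, with covariance $\preceq CI/n$. Keep a term of (A.1) if
$$2^{E_W/2}n^{-|W|/2}\le2^{-B_W}\quad\text{for all }W\neq\emptyset,$$
and estimate it by substituting $\hat F_v$ for $F_v$. Drop the other terms. The estimator has order $m$. It takes polynomial time because kept terms have $2^{s_vj_v}\le\sqrt n$.

Expand the error of a kept term according to the set $W$ of factors in which $\xi_v$ appears. By Lemma A.1, this part has $L_2$ norm $\lesssim2^{-B_{W^c}}2^{E_W/2}n^{-|W|/2}$. Charge each dropped term to a set $W$ whose condition it violates.

First consider $W=\{v\}$. The dropped terms total $\lesssim n^{-1/2}$. For the kept terms, fix the indices of the other factors and sum over $(j_v,\alpha_v)$. The sum is a centered sample average of $Y_vG(Z_v)$, where $G$ is an orthogonal projection of a function bounded by $C2^{-B_{W^c}}$. These parts therefore also total $\lesssim n^{-1/2}$.

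For $w=|W|\ge2$, summing over the indices outside $W$ leaves a constant times
$$\sum_{(j_v)_{v\in W}}\min\{2^{-B_W},\ 2^{E_W/2}n^{-w/2}\}. \tag{A.3}$$
Fix a decreasing ordering of the levels. Let $W_i$ be the first $i$ vertices, and let $\delta_i$ be the gap between the $i$th level and the next, with a final level of zero. Then $B_W=\sum_i\delta_is(W_i)$ and $E_W=\sum_i\delta_ie(W_i)$. By (2), $e(W_i)\le(i/r-2)s(W_i)$. With $B'=\sum_{i<w}\delta_is(W_i)$, we obtain
$$E_W\le(w/r-2)B_W-B'/r.$$
Insert this in (A.3) and sum over $\delta_w$. The two geometric sequences cross at $B_W=r\log_2n+B'/w$, so the sum is $\lesssim n^{-r}2^{-B'/w}$. This is summable over $\delta_1,\dots,\delta_{w-1}$, which proves part 1.

**Lower bound.** Let $W$ attain $r$, and put $w=|W|$ and $y=r/s(W)$. For $U\subseteq W$, let $\theta_U=s(U)/s(W)$. By (2), $ye(U)\le\theta_U(|U|-2r)$, with equality for $U=W$. Every partition of $W$ into nonempty sets $U,U'$ therefore satisfies
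$$y\{e(W)-e(U)-e(U')\}\ge\theta_{U'}|U|+\theta_U|U'|\ge1. \tag{A.4}$$

Use (A.2) with the complete graph on $W$ and the common level $j=\lceil y\log_2n\rceil$. Multiply each $\eta_v$, $v\in W$, by a parameter $t_v\in[-1,1]$. Let $\bar\eta$ be the nuisance vector at $t=0$. If $w\ge2$, then (A.4) with $U=\{v\}$ gives $y|A_v|\ge1$. If $w=1$, then $y=1/(2s_v)$. In both cases (4) holds.

Let $\hat\psi$ have order $D$ and root mean squared error at most $\rho$ on this family. Its expectation $p(t)$, averaged over $\sigma$, is a polynomial of degree at most $D$ in each $t_v$. Also $|p(t)-\Delta\prod_Wt_v|\le\rho$. Bernstein's inequality states that $|q'(0)|\le D\sup_{[-1,1]}|q|$ for polynomials $q$ of degree at most $D$. Applied in each variable, it shows that the mixed derivative $\partial_Wp(0)$ is at least $\Delta-D^w\rho$.

Differentiating the likelihood gives $\partial_Wp(0)=\mathbb E_{t=0}[\hat\psi S]$, where
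$$S=\sum_{(i_v)\in[n]^W}\mathbb E_\sigma\prod_{v\in W}Y_{v,i_v}\eta_v(Z_{v,i_v}).$$
At $t=0$ the summands are orthogonal. A summand vanishes unless its cubes agree in all shared coordinates, which has probability $2^{-je(W)}$. Hence
$$\mathbb E_{t=0}S^2\le n^w2^{-j(2s(W)+e(W))}\le1.$$
Since $\psi=0$ at $t=0$, Cauchy–Schwarz gives $\partial_Wp(0)\le\rho$. Thus $\rho\ge\Delta/(1+D^w)$, and $\Delta\asymp n^{-r}$. □

### A.2. Proof of Theorem 2: Lower Bounds and Acyclic Patterns

Use (A.2) with $j_v=\lceil y_v\log_2n\rceil+J$, where $J$ is a large constant and $W,y$ are chosen below. Multiply one nuisance $\eta_c$, $c\in W$, by a fair sign $\theta$, so that $\psi=\theta\Delta$. By Pinsker's inequality and Le Cam's bound, $R_n\gtrsim\Delta\asymp n^{-\sum_Ws_vy_v}$ once the mutual information $I(\theta;\mathcal D)$ is at most $1/8$.

Condition on the locations $Z_{v,i}$. For $v\in W$, each $Y_{v,i}$ is a noisy copy of a product $S$ of hidden signs, with correlation at most $a_v$. Such a channel satisfies $I(\theta;Y)\le a_v^2I(\theta;S)$ for every joint law of $(\theta,S)$ (Ahlswede and Gács, 1976). The right side is the information obtained by revealing $S$ with probability $a_v^2$ and erasing it otherwise. Replace the observations one at a time by their erased versions, conditioning on all the others. The information cannot decrease.

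Nuisance $v$ now has $\lambda_v:=na_v^2$ revealed observations in expectation. The revealed values are linear equations over $\mathbb F_2$ in uniform unknowns. They are independent of $\theta$ unless there is an *odd cover*. By this we mean a set of revealed observations that uses each $\sigma$-sign an even number of times and has an odd number of observations from $c$. It suffices to make an odd cover unlikely.

**Stars.** Let $(W,c)$ attain $r=r_{\rm star}$. Use the star graph centered at $c$, with all $y_v=y=r/s(W)$. For a leaf $v$, comparison with $(W\setminus v,c)$ in (2) gives
$$d_{cv}\ge s(W)\Big(\frac{|W|}r-2\Big)-(s(W)-s_v)\Big(\frac{|W|-1}r-2\Big)\ge\frac{s(W)}r.$$
Thus $k_{cv}\ge n$. By the choice of $y$, both $\lambda_c/n$ and $\lambda_c\prod_{v\in W\setminus c}(\lambda_v/k_{cv})$ are at most $2^{-2s_cJ}$.

Call two observations adjacent if they share a $\sigma$-sign. An odd cover contains a connected odd cover. By parity, this has an observation from every leaf. Its observations from $c$ are connected among themselves, because a leaf observation contains only one sign.

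Count the trees on $\ell$ revealed observations from $c$, with one revealed observation from each leaf attached. By Cayley's formula, an odd cover has probability at most
$$\sum_{\ell\ge1}\frac{\lambda_c^\ell\,\ell^{\ell-2}}{\ell!}\Big(\frac mn\Big)^{\ell-1}\prod_{v\in W\setminus c}\frac{\ell\lambda_v}{k_{cv}}\lesssim2^{-2s_cJ}$$
for large $J$. This proves part 1.

**Triangles in a network.** Let $(W,y)$ attain $r_{\rm tri}$, and use the complete graph on $W$. Regard the $\sigma$-signs as the vertices of a tripartite multigraph, and the revealed observations as its edges. The two endpoints of an edge are independent and uniform in their parts. Every cover contains a cycle, possibly of length two.

By (3), $M_v:=\lambda_v/\sqrt{k_{uv}k_{vw}}\le2^{-2s_vJ}$ whenever $\{u,v,w\}=W$. For a prescribed sequence of parts, the expected number of cycles is at most the product of the $M_v$ along the cycle. A cycle therefore exists with probability at most $\sum_{\ell\ge2}(3\max_vM_v)^\ell$, which is small for large $J$. With part 1, this proves the lower bound in (5).

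**Acyclic patterns.** Always $e(W)\ge\sum_{v\in W\setminus c}d_{cv}$, so $r_{\rm deb}\le r_{\rm star}$. Let $W$ attain $r=r_{\rm deb}$, and take its tree. On this tree and its subtrees, $e$ is the sum of $d_{uv}$ over the edges.

Cutting an edge $uv$ and using (A.4) gives $1\le yd_{uv}\le(2-2r)\theta_{\{u,v\}}$. Hence $\theta_{\{u,v\}}>1/2$, and any two edges meet. The tree is therefore a star, so $r_{\rm star}=r_{\rm deb}$. Part 1 and Theorem 1 now give part 2. □

### A.3. Proof of Theorem 2: Upper Bound for Networks

All finite sets $\Omega$ below have size $n^{O(1)}$. An array $F:\Omega\to[-1,1]$ is *observed with strength* $\lambda\in[1,n]$ if we have $\asymp n$ i.i.d. pairs $(x,Y)$ such that $x$ has bounded density, $|Y|\lesssim\sqrt{n/\lambda}$, and $\mathbb E[Yh(x)]=\int Fh$ for all $h$. Let $\hat F$ be the sample average of $Y\delta_x$, where $\delta_x=|\Omega|\mathbb 1_{\{x\}}$. The noise $\xi=\hat F-F$ has covariance $\preceq CI/\lambda$.

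In the next two lemmas, $\Omega=\Omega_z\times\Omega_t$, $k=|\Omega_z|$ and $0<\tau\le1$. View $F$ as an operator from $L_2(\Omega_t)$ to $L_2(\Omega_z)$. Its *Gram operator* $\Gamma=F^*F$ has a kernel with diagonal at most 1. Given two independent samples, let $\hat\Gamma$ be the symmetric part of $\hat F^*\hat F'$. Then
$$\langle u,(\hat\Gamma-\Gamma)u\rangle=\langle\xi u,\xi'u\rangle+\langle Fu,(\xi+\xi')u\rangle. \tag{A.5}$$

**Lemma A.2.** *Let $\mathcal H$ be a finite class of functions $\Omega_t\to[-1,1]$. Suppose $\kappa\ge1$, $\log|\mathcal H|\lessapprox\kappa$, $k\kappa\le\tau^8\lambda^2$ and $\kappa\le\tau^6\lambda$. From the two samples one can construct an operator $K$ and a kernel $\tilde\Gamma\succeq0$, with diagonal at most 1, such that*
$$K(\Gamma+\tau^2I)K^*\preceq\zeta\tilde\Gamma,\qquad\max_{h\in\mathcal H}\|F(h-K^*h)\|^2\lesssim\zeta\tau^2, \tag{A.6}$$
*for a random variable $\zeta\ge1$ with $\mathbb E\zeta\lessapprox1$.*

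*Proof.* The vector $F^*\hat Fh$ is an average of vectors of norm $\lesssim\sqrt{n/\lambda}$. Hoeffding's inequality in Hilbert space gives $\mathbb E\max_h\|F^*\xi h\|\lessapprox\sqrt{\kappa/\lambda}\le\tau^3$.

After symmetrizing both samples, $\langle\xi h,\xi'h'\rangle$ is a bilinear form in independent signs, with entries bounded by $Ck(n\lambda)^{-1}\mathbb 1\{z_i=z'_{i'}\}$. The expected number of coincidences is $\lesssim n^2/k$. The expected largest number of observations at one $z$ is $\lesssim n/k+\log n$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the expected maximum absolute value of $N$ such forms is $\lesssim\sqrt{\log 2N}\max\|\cdot\|_{\rm HS}+\log(2N)\max\|\cdot\|$. Hence
$$\mathbb E\max_{h,h'}|\langle\xi h,\xi'h'\rangle|\lessapprox\frac{\sqrt{k\kappa}}\lambda+\frac\kappa\lambda+\frac{k\kappa}{n\lambda}\lesssim\tau^4.$$

Let $\mathcal U=\{u\in\tau^{-1}\operatorname{conv}(\pm\mathcal H):\|u\|\le1\}$, and put $\|S\|_{\mathcal U}=\sup_{u\in\mathcal U}|\langle u,Su\rangle|$. By (A.5), $\mathbb E\|\hat\Gamma-\Gamma\|_{\mathcal U}\lessapprox\tau^2$. Choose $\tilde\Gamma$ closest to $\hat\Gamma$ in this seminorm, among positive semidefinite kernels with diagonal at most 1. Then $\zeta:=1+\tau^{-2}\|\tilde\Gamma-\Gamma\|_{\mathcal U}$ has $\mathbb E\zeta\lessapprox1$.

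We now select $h_1,\dots,h_q\in\mathcal H$ greedily. Write $H\alpha=\sum_i\alpha_ih_i$ and $G=\tilde\Gamma+\tau^2I$. Append an $h\in\mathcal H$ whenever
$$\min_\alpha\{\langle h-H\alpha,G(h-H\alpha)\rangle+\tau^2|\alpha|_2^2\}>7\tau^2.$$
By the Schur complement formula, each step multiplies $\det(I+\tau^{-2}H^*GH)$ by more than 8. Using $\log(1+x)\le\sqrt x$, we get
$$q\log8\le\log\det(I+\tau^{-2}H^*\tilde\Gamma H)+\operatorname{tr}H^*H\le\tau^{-1}\|\tilde\Gamma^{1/2}\|_{\rm HS}\|H\|_{\rm HS}+q\le\sqrt q/\tau+q.$$
The selection therefore stops with $q\le\tau^{-2}$.

Put $M=H^*GH+\tau^2I$ and $K=\tilde\Gamma HM^{-1}H^*$. If $\alpha^\top M\alpha=\tau^2$, then $\|H\alpha\|\le1$ and $|\alpha|_1\le\sqrt q$, so $H\alpha\in\mathcal U$. It follows that $H^*(\Gamma+\tau^2I)H\preceq\zeta M$. Since $M\succeq H^*\tilde\Gamma H$,
$$K(\Gamma+\tau^2I)K^*\preceq\zeta\tilde\Gamma HM^{-1}H^*\tilde\Gamma\preceq\zeta\tilde\Gamma.$$

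Finally, $K^*h=H\alpha_h$, where $\alpha_h$ minimizes
$$\langle h-H\alpha,\tilde\Gamma(h-H\alpha)\rangle+\tau^2\|H\alpha\|^2+\tau^2|\alpha|_2^2.$$
The minimizer in the stopping rule has $\|H\alpha\|\le1+\sqrt7$, so this minimum is at most $21\tau^2$. Hence $u=h-K^*h$ lies in $6\,\mathcal U$, and $\langle u,\Gamma u\rangle\le21\tau^2+36(\zeta-1)\tau^2$. □

**Lemma A.3.** *Suppose $k':=|\Omega_t|\le k$ and $kk'\le\tau^4\lambda^2$. Then $\pm(\hat\Gamma-\Gamma)\preceq\Gamma/2+\zeta\tau^2I$ for some $\zeta\ge0$ with $\mathbb E\zeta\lessapprox1$.*

*Proof.* Note that $k'\le\tau^2\lambda$, so $\tau^2\ge1/n$. For independent centered matrices $S_i$ of dimension $n^{O(1)}$, Tropp (2016) gives
$$\mathbb E\Big\|\sum S_i\Big\|^2\lessapprox\Big\|\sum\mathbb ES_iS_i^*\Big\|+\Big\|\sum\mathbb ES_i^*S_i\Big\|+\mathbb E\max\|S_i\|^2.$$
Apply this to the summands of $\xi$ and of $A\xi$, for a fixed operator $A:L_2(\Omega_z)\to L_2(\Omega_t)$. We obtain
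$$\mathbb E\|\xi\|^2\lessapprox\frac k\lambda,\qquad\mathbb E\|A\xi\|^2\lessapprox\frac{k'}\lambda\Big(\|A\|^2+\frac1n\max_z\|A\delta_z\|^2\Big).$$

First take $A=(\Gamma+\tau^2I)^{-1/2}F^*$. Then $\|A\|\le1$ and $\|A\delta_z\|\le1/\tau$, so $\mathbb E\|A\xi\|^2\lessapprox\tau^2$. Moreover,
$$|\langle Fu,\xi u\rangle|\le\tfrac14\langle u,(\Gamma+\tau^2I)u\rangle+\|A\xi\|^2\|u\|^2,$$
and the same holds for $\xi'$.

Next condition on $\xi'$ and take $A=\xi'^*$. If $k\le n$, then $\|A\delta_z\|^2/n\le\|\xi'\|^2$. If $k>n$, then $\|A\delta_z\|\lesssim1+N_zk\sqrt{k'/(n\lambda)}$, where $N_z$ counts the observations at $z$ and $\mathbb E\max_zN_z^2\lessapprox1$. Since $kk'\le n^2$, both cases give $\mathbb E\max_z\|A\delta_z\|^2/n\lessapprox k/\lambda$. Thus $\mathbb E\|\xi'^*\xi\|^2\lessapprox kk'/\lambda^2\le\tau^4$. Insert these bounds in (A.5). □

We now prove the upper bound in (5). Write $r=r_{\rm opt}$.

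**Step 1: Reduction to arrays.** For a term of (A.1), put
$$y_v=\frac{j_v}{\log_2n},\quad b_v=s_vy_v,\quad B=\sum_vb_v,\quad\beta=\frac Br,\quad\lambda_v=n^{1-2b_v},\quad\tau=n^{B-r}.$$
The terms with $B>r$ total $\lessapprox n^{-r}$, and we drop them. There are $O(\log^mn)$ other terms. It suffices to estimate each $n^BT_{j,\alpha}$ with mean squared error $\lessapprox\tau^2$.

Let $\Omega_{uv}$ be the set of $k_{uv}$ dyadic cubes of level $\min(j_u,j_v)$ in the coordinates $A_u\cap A_v$. The wavelet weight in (A.1) factorizes over coordinates. Assign each coordinate's factor to a nuisance of highest level among those using it, and let $G_v$ be the product assigned to $v$. The other nuisance using that coordinate is constant in it on the cubes of $\Omega_{uv}$. We may therefore average $F_vG_v$ over the cells of $\prod_{u\ne v}\Omega_{uv}$ without changing the term. The averaged array is observed through the cell of $Z_v$ and the bounded response $Y_v\cdot(\phi_{j_v,\alpha_v}\mathsf A_{j_v}G_v)(Z_v)$.

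After rescaling and renaming, we must estimate $T=\int\prod_vF_v$. Here $|F_v|\le1$, the variables of $F_v$ are $x_{uv}\in\Omega_{uv}$, and $F_v$ is observed with strength $\lambda_v$. Give each nuisance three folds of its own.

**Step 2: Two inequalities.** Let $\ell_{uv}=\log_nk_{uv}=d_{uv}\min(y_u,y_v)$ and $b(N)=\sum_{v\in N}b_v$. For $c\in N\subseteq[m]$, apply $r\le r_{\rm star}$ to the sets $\{v\in N:y_v>t\}$ that contain $c$, and integrate over $t$. This gives
$$\sum_{v\in N\setminus c}\ell_{cv}\le(|N|/r-2)\,b(N). \tag{A.7}$$
Since $n^{-(1-\beta)}\le\tau^2$, it follows that
$$\prod_{v\in N\setminus c}k_{cv}\Big/\prod_{v\in N}\lambda_v\le\tau^{2|N|}. \tag{A.8}$$
In particular, $1/\lambda_v\le\tau^2$.

Every triple has a vertex $v$ at which the left side of (3) is at most $2\beta$. Otherwise a multiple of $y$ would be feasible with cost below $r$. At this vertex,
$$k_{uv}k_{vw}\le\tau^4\lambda_v^2. \tag{A.9}$$

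If $\beta\le1/(2-2r)$, use $\int\prod_v\hat F_v$. By (A.7) for pairs, $\sum_{\{u,v\}\subseteq N}\ell_{uv}\le|N|-1$ for every nonempty $N$. Lemma A.1 then bounds the variance by $Cn^{2B-1}\le C\tau^2$. From now on, assume $\beta>1/(2-2r)$.

**Step 3: Fitting nuisances in a cut norm.** Maintain a set $W$ of unknown arrays and the product $g$ of the fitted ones. Start with $W=[m]$ and $g=1$. Suppose some $v\in W$ has $k_{uv}\le\tau^2\lambda_v$ for all $u\in W\setminus v$. Define
$$\|G\|_\square=\int\max_{h_u:\Omega_{uv}\to\{\pm1\}}\Big|\int Gg\prod_{u\in W\setminus v}h_u\Big|,$$
where the inner integral is over the variables of $F_v$ and the outer one is over the rest.

Let $\tilde F_v$ minimize $\|G-\hat F_v\|_\square$ over $|G|\le1$. Once the outer variables are fixed, each other unknown $F_u$ depends only on $x_{uv}$. Replacing $F_v$ by $\tilde F_v$ therefore changes the integral by at most $2\|\xi_v\|_\square$. Hoeffding's inequality and a union bound give
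$$\mathbb E\|\xi_v\|_\square^2\lesssim\Big(1+\sum_{u\in W\setminus v}k_{uv}\Big)\Big/\lambda_v\lesssim\tau^2.$$
Remove $v$ from $W$, multiply $g$ by $\tilde F_v$, and repeat while possible.

Condition on the fits. It remains to estimate $\int g\prod_WF_v$, where $|g|\le1$ and $g$ involves no variable shared within $W$. If $|W|\le2$, substitute $\hat F_v$ and use Lemma A.1 and (A.8). So assume $|W|\ge3$.

**Step 4: The shape of $W$.** Every $v\in W$ has a *partner* $u\in W$ with $k_{uv}>\tau^2\lambda_v$. Then $\ell_{uv}+2b_v>1-2r(1-\beta)\ge\beta$, and (A.7) gives
$$b_u+b_v>B/2. \tag{A.10}$$
Any two partner pairs therefore intersect. We will label three vertices $c,1,2$ so that
$$k_{12}\le k_{c1},\qquad k_{c1}k_{12}\le\tau^4\lambda_1^2. \tag{A.11}$$
If $|W|=3$, this follows from (A.9).

If $|W|\ge4$, the partner pairs form a spanning star. Call its center $c$; it is the only partner of each leaf. Let $1,2$ be the two leaves with the largest $b_v$. Applying (A.10) to $c$ and a third leaf shows that $b_c>\max(b_1,b_2)$. Hence $k_{c1}k_{c2}>\tau^4\lambda_1\lambda_2\ge\tau^4\lambda_c^2$. For the triple $\{c,1,2\}$, inequality (A.9) must then hold at a leaf, which we label 1. Since $k_{12}\le\tau^2\lambda_1<k_{c1}$, we have (A.11).

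In both cases call the members of $W\setminus c$ *leaves*, and those other than $1,2$ *minor*. Let $v$ be minor and let $u$ be another leaf. Then $b_c+b_u+2b_v\le B$, because one of $1,2$ differs from $u$. By (A.7) and (A.10),
$$\ell_{cv}+\ell_{uv}+4b_v\le\tfrac2r(b_c+b_u+2b_v)-2(b_c+b_u)\le2\beta-B.$$
We have $1-\beta<(1-2r)\beta$. Also $(1-2r)(8r-2)\le r$, since $16r^2-11r+2>0$. Therefore $(8r-2)(1-\beta)\le B$, which gives
$$k_{cv}k_{uv}\le\tau^8\lambda_v^2,\qquad k_{uv}\le\tau^6\lambda_v. \tag{A.12}$$
The second inequality uses $k_{cv}>\tau^2\lambda_v$.

**Step 5: Compressing the minor leaves.** For a leaf $v$, write $z_v=x_{cv}$ and let $t_v$ be its other variables. Let $t$ collect all the $t_v$, and let $o$ be the remaining variables of $F_c$. Integrate all further variables out of $g$. The target is
$$\int F_c(z,o)\,\Lambda_o\big((F_v(z_v,\cdot))_v\big)\,dz\,do,\qquad\Lambda_o(f):=\int g\prod_{\text{leaves}}f_v(t_v)\,dt.$$

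For any family $\Lambda$ of multilinear forms, define $Q_\Lambda(S)=\mathbb E\int\Lambda_o(\gamma)^2do$, with independent $\gamma_v\sim N(0,S_v)$. This is linear and increasing in each $S_v$. The $z_v$ are distinct variables, so arrays $G_v$ with Gram operators $S_v$ satisfy
$$\Big|\int F_c\,\Lambda_o\big((G_v(z_v,\cdot))_v\big)\Big|^2\le\int\Lambda_o\big((G_v(z_v,\cdot))_v\big)^2=Q_\Lambda(S). \tag{A.13}$$

For a minor leaf $v$, let $\mathcal H_v$ consist of the functions $g\prod_uh_u(x_{uv})$ of $t_v$. Here $u$ ranges over the other leaves, $h_u$ is sign-valued, and the other arguments of $g$ take any fixed values. With $\kappa$ the largest $k_{uv}$ over the other leaves, $\log|\mathcal H_v|\lesssim\kappa+\log n$. By (A.12), Lemma A.2 applies. It gives $K_v$, $\tilde\Gamma_v$ and $\zeta_v$, independently across $v$. Hence $\bar\zeta:=\prod_v\zeta_v$ has $\mathbb E\bar\zeta\lessapprox1$.

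Replace $F_v(z_v,\cdot)$ by $K_vF_v(z_v,\cdot)$, one minor leaf at a time, and bound each change by (A.13). Every other leaf $u$ has Gram diagonal at most 1, or at most $\zeta_u$ if it has been replaced. Thus $\mathbb E\|\gamma_u\|_\infty^2$ is $\lessapprox1$ or $\lessapprox\zeta_u$, respectively. With the variables outside $t_v$ fixed, $g\prod_{u\ne v}\gamma_u$ lies in $\prod_{u\ne v}\|\gamma_u\|_\infty\cdot\operatorname{conv}\mathcal H_v$. Jensen's inequality and (A.6) show that each squared change is $\lessapprox\bar\zeta\tau^2$.

**Step 6: Compressing the variable $x_{12}$.** Write $t_1=(x_{12},t')$, and let $w$ collect the variables of $(t,o)$ outside $t_1$. Put $\varphi(t',w)=g\prod_{v\text{ minor}}\gamma_v$, with independent $\gamma_v\sim N(0,\tilde\Gamma_v)$. The law of $\varphi$ is known, $\mathbb E_\gamma\varphi^2\le1$ pointwise, and $\mathbb E_\gamma\|\varphi\|_\infty^2\lessapprox1$.

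For fixed $w$ and $\gamma$, the array $\int F_1\varphi\,dt'$ on $\Omega_{c1}\times\Omega_{12}$ is observed by multiplying the responses by $\varphi$. After division by $\|\varphi\|_\infty$, it has strength $\lambda_1$. By (A.11), Lemma A.3 applies. Average its Gram operator and the estimate of that operator over $\gamma$, and call the results $\Sigma_w$ and $\hat\Sigma_w$. Then
$$\operatorname{tr}\Sigma_w\le1,\qquad\pm(\hat\Sigma_w-\Sigma_w)\preceq\Sigma_w/2+\zeta'_w\tau^2I,$$
where $\mathbb E\zeta'_w\lessapprox1$ conditionally on the earlier steps.

Let $\Pi_w$ project onto the top $\lceil\tau^{-2}\rceil$ eigenvectors of $\hat\Sigma_w$, or onto the whole space if its dimension is smaller. By the min–max principle, the remaining eigenvalues are at most $(3/2+\zeta'_w)\tau^2$. Therefore
$$\|(I-\Pi_w)\Sigma_w(I-\Pi_w)\|\le(3+4\zeta'_w)\tau^2.$$
Define $\Lambda'_o(f)=\int g\,(\Pi_wf_1)\prod_{v\ne1}f_v\,dt$, with $\Pi_w$ acting on the variable $x_{12}$.

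Apply (A.13) to $\Lambda-\Lambda'$, and dominate the Gram operators of the minor leaves by $\zeta_v\tilde\Gamma_v$. By Jensen's inequality in $w$ and $|F_2|\le1$, the squared change from $\Lambda$ to $\Lambda'$ is at most
$$\bar\zeta\int\|(I-\Pi_w)\Sigma_w(I-\Pi_w)\|\,dw.$$
Its expectation is $\lessapprox\tau^2$.

**Step 7: The estimator and its variance.** Set $K_1=K_2=I$. Using the third folds, define
$$\hat T=\int\hat F_c(z,o)\,\Lambda'_o\big((K_v\hat F_v(z_v,\cdot))_v\big)\,dz\,do.$$
Steps 3, 5 and 6 bound its conditional bias. Expand its fluctuation according to the nonempty set $N\subseteq W$ of noise factors, and let $\mathcal M_N$ be the corresponding multilinear form. For each leaf, put $S_v=K_vK_v^*$ if $v\in N$, and $S_v=K_v\Gamma_vK_v^*$ otherwise.

A squared Hilbert–Schmidt norm is a second moment under independent white noises. The rows of white noise in $(z_v,t_v)$ have covariance $k_{cv}I$. Consequently,
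$$\|\mathcal M_N\|_{\rm HS}^2=Q_{\Lambda'}(S)\prod_{v\in N\setminus c}k_{cv}\qquad\text{if }c\in N.$$
If $c\notin N$, Jensen's inequality and $|F_c|\le1$ give $\|\mathcal M_N\|_{\rm HS}^2\le Q_{\Lambda'}(S)$.

For a minor leaf, (A.6) gives $S_v\preceq\tau^{-2}\zeta_v\tilde\Gamma_v$ if $v\in N$, and $S_v\preceq\zeta_v\tilde\Gamma_v$ otherwise. With $o$ and the Gaussian fields of the minor leaves fixed, $\Lambda'_o$ is bilinear in $(f_1,f_2)$. Its squared operator norm is at most $\int\varphi^2$, and its squared Hilbert–Schmidt norm is at most $\lceil\tau^{-2}\rceil\int\varphi^2$. Since $\operatorname{tr}\Gamma_1,\operatorname{tr}\Gamma_2\le1$,
$$Q_{\Lambda'}(S)\lesssim\bar\zeta\tau^{-2\nu},\qquad\nu:=\#\{\text{minor leaves in }N\}+\mathbb 1\{1,2\in N\}.$$

Now apply Lemma A.1 in each case.

- If $c\in N$, then $\nu\le|N|-1$, and (A.8) bounds the second moment by $C\bar\zeta\tau^{2|N|-2\nu}\le C\bar\zeta\tau^2$.
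- If $c\notin N$, the bound is $C\bar\zeta\tau^{-2\nu}/\prod_N\lambda_v$. This is also at most $C\bar\zeta\tau^2$, because $1/\lambda_v\le\tau^2$ always and $1/\lambda_v\le\tau^6$ for minor leaves by (A.12).

Taking expectations gives $\mathbb E(\hat T-T)^2\lessapprox\tau^2$, as Step 1 required. □

### A.4. Proof of Theorem 3

**The exponents.** For $|W|=w$, the reciprocal of the first ratio in (2) is $2/w+e(W)/(w^2s)$. Let $q=\min(w,\omega)$. Turán's theorem gives $e(W)\le d(1-1/q)w^2/2$, so this reciprocal is at most
$$\frac2q+\Big(1-\frac1q\Big)\frac d{2s}.$$
The bound increases with $q$ because $d>4s$, and a maximum clique attains it at $q=\omega$. This gives the value of $r_{\rm deb}$. Comparison with $q=3$ gives the strict inequality in (6).

For a star, the reciprocal is at most $2/w+(w-1)d/(w^2s)$. This is largest at $w=2$, so $r_{\rm star}=4s/(4s+d)$. In (3), the smallest $y_v$ must be at least $1/(2s+d)$, and this common value is feasible on a triangle. Hence $r_{\rm tri}=3s/(2s+d)<r_{\rm star}$.

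**The reduction.** Suppose a polynomial-time estimator has risk $O(n^{-r_{\rm deb}-\epsilon})$. Take a noisy XOR instance with
$$p=\omega-1,\qquad\delta=k^{-s/d},\qquad N=k^{p/2+2s/d-\gamma},$$
where $0<\gamma<2s/d$. These parameters satisfy the conditions of Assumption 3.

Let $W$ be a maximum clique, and let $j$ be the largest integer with $\binom\omega22^{jd}\le k$. Give each edge of $W$ its own group of $2^{jd}$ indices in $[k]$, and identify the group with the level-$j$ cubes of that edge.

Divide the equations evenly among the vertices of $W$. Vertex $v$ keeps those with exactly one index in each of its $p$ incident groups. Each equation is kept with probability bounded away from zero. For a small constant $c$, every vertex therefore obtains $n=\lfloor cN\rfloor$ equations with probability tending to one.

For each kept equation, draw $Z_v$ uniformly from the product of the indicated cubes, with all other coordinates uniform. Let $Y_v$ be the equation's sign times an independent sign of mean $c_0\chi_v(Z_v)$. For $v\notin W$, take $Z_v$ uniform and $Y_v=1$.

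Given the secret, these are i.i.d. samples from (A.2) with amplitudes $c_0\delta\le c_02^{-sj}$. Thus $\psi$ is a known positive number of order $k^{-\omega s/d}$. Under the null, the samples come from a law in $\mathcal P$ with $\psi=0$.

Since $r_{\rm deb}(p/2+2s/d)=\omega s/d$, a sufficiently small $\gamma$ makes $n^{-r_{\rm deb}-\epsilon}=o(k^{-\omega s/d})$. By Chebyshev's inequality, thresholding the estimate distinguishes the two cases with vanishing error in polynomial time. This contradicts Assumption 3. □
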